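\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,float}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\intercal}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\square$}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\vect}{vec}

\title{Proximal Causal Inference When Every Proxy May Be Invalid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal causal inference corrects for hidden confounding by combining treatment-inducing and outcome-inducing confounding proxies (TCPs and OCPs). For a linear model with a scalar confounder, Rakshit, Shi and Tchetgen Tchetgen obtained a $\sqrt n$-consistent estimator of the causal effect when most TCPs and most OCPs are valid. Its limit is an order statistic of a Gaussian vector. We show that no proxy needs to be valid, and we determine exactly how many violations can be tolerated. Let the confounder have unknown dimension $q$. Let up to $s_z$ of $p_z$ TCPs and $s_w$ of $p_w$ OCPs be exempt from all exclusion restrictions, and let up to $t$ further TCP--OCP pairs be directly linked. Put $a=p_z-2s_z-q+1$ and $b=p_w-2s_w-q+1$. The effect is identified for almost all confounder loadings, whatever the positions and sizes of the violations, if and only if $a,b\ge1$ and $2t<ab$, with $ab$ replaced by $ab-1$ when $q,a,b\ge2$. The two majority rules are the case $q=1$, $t=0$. Throughout this region we construct an asymptotically normal estimator whose variance is at most that of an oracle who knows $q$ and the position of every violation. For a scalar confounder, ordinary proxy relevance replaces ``almost all'', and we give a polynomial-time, asymptotically normal estimator that works up to the threshold. Its limit law dominates the earlier order-statistic limit.
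\end{abstract}

\section{Introduction}

Observational studies seldom measure every confounder, but they often record variables that are associated with the missing ones. Proximal causal inference (PCI) uses such variables to remove confounding bias \citep{miao,tt}. It requires a \emph{treatment-inducing confounding proxy} (TCP) $Z$ and an \emph{outcome-inducing confounding proxy} (OCP) $W$, subject to three exclusion restrictions. The TCP has no direct effect on the outcome $Y$. The treatment $D$ has no direct effect on the OCP. Finally, the two proxies are related only through the hidden confounder $U$.

The simplest linear model shows how these restrictions are used. Suppose that
\[
\E(Y\mid D,Z,U)=\beta D+\eta_0U,\qquad \E(W\mid D,Z,U)=\eta_1U,
\]
and let $\delta_0D+\delta_1Z$ be the linear projection of $U$ on $(D,Z)$. The regressions of $Y$ and $W$ on $(D,Z)$ have coefficient matrix
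\begin{equation}\label{eq:intro}
\Gamma=\begin{pmatrix}\beta&0\\0&0\end{pmatrix}
+\begin{pmatrix}\delta_0\\ \delta_1\end{pmatrix}\begin{pmatrix}\eta_0&\eta_1\end{pmatrix},
\qquad\text{so that}\qquad
\beta=\Gamma_{00}-\frac{\Gamma_{01}\Gamma_{10}}{\Gamma_{11}}
\end{equation}
when $\delta_1\eta_1\ne0$. The sample version of this formula is proximal two-stage least squares (P2SLS). Each exclusion restriction supplies one of the three zeros.

With $p_z$ candidate TCPs and $p_w$ candidate OCPs, there are $p_z$ restrictions of the first kind, $p_w$ of the second, and $p_zp_w$ of the third. The third kind is a property of a \emph{pair} of proxies, and it is doubtful when, for example, all candidates are physiological markers of one patient. \citet{rst}, henceforth RST, allow some proxies to be invalid. In their framework a valid OCP must satisfy the third restriction with every TCP, and most OCPs must be valid. Hence $\lceil p_w/2\rceil$ links among the $p_zp_w$ pairs can void their guarantee. We count linked pairs separately, and find that nearly half of all pairs may be linked. We also remove the assumption that $U$ is scalar.

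\section{Main Contributions and Related Works}

The closest result is Theorem 4 of RST. For each candidate OCP they select TCPs by adaptive LASSO and apply P2SLS, and they then take the median over OCPs. With a scalar confounder and a valid majority of each type of proxy, the scaled error converges to an order statistic of a Gaussian vector, or to an average of two such statistics. They use subsampling for inference. Their method builds on the majority rule for instrumental variables \citep{kang,wind}. Versions of that rule for several endogenous variables are due to \citet{liang} and \citet{mei}. These concern a single list of candidates, so invalid pairs do not arise.

\vspace{2mm}\noindent
Other work relaxes proxy validity in different ways. \citet{yu} allow invalid TCPs to affect the OCPs, but need OCPs known to be valid and a set of fully valid TCPs. \citet{jung} uses a plurality rule over splits of the proxies. These two approaches are nonparametric, and our results do not subsume them. \citet{dance} and \citet{xie} search for valid proxies in linear models with independent errors, and the former also pool pair-specific estimates. \citet{deaner} uses reduced rank to handle an unknown number of confounders when the proxies are valid.

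\vspace{2mm}\noindent
Our problem is to recover one entry of a low-rank matrix from a corrupted copy. Sparse plus low-rank decomposition \citep{chandra} aims at the whole matrix, which need not be identified under our conditions. Our main algebraic tool is the stress argument of \citet{connelly}. It was brought to matrix completion by \citet{singer} and \citet{kiraly}, and developed for single distances by \citet{garam}. Our contributions are the following.

\begin{enumerate}
\item {\bf An exact identification threshold.} Theorem \ref{thm:id} gives a necessary and sufficient condition on the numbers of invalid TCPs, OCPs and pairs, in every confounder dimension. For $q\ge2$ it concerns almost all loadings. Theorem \ref{thm:gp} gives a version under an explicit rank condition, and shows that this condition alone cannot give the same threshold for large $q$.

\item {\bf A polynomial-time estimator for a scalar confounder.} Theorem \ref{thm:scalar} gives a normal limit up to the exact threshold. Under the hypotheses of RST, their limit is ours plus independent noise (Corollary \ref{cor:dom}).

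\item {\bf Oracle inference in unknown dimension.} Theorem \ref{thm:oracle} gives a normal limit, with at most the oracle variance, on the whole identification region.
\end{enumerate}

\section{Notation}

We observe $n$ i.i.d.\ copies of $\mathbf M=(D,Z_1,\dots,Z_{p_z})\T$ and $\mathbf V=(Y,W_1,\dots,W_{p_w})\T$. In all limit theorems the distribution is fixed and $n\to\infty$. Write $[p]=\{1,\dots,p\}$ and $x_+=\max(x,0)$.

\vspace{2mm}\noindent
The rows and columns of a $(p_z+1)\times(p_w+1)$ matrix are numbered from $0$, so row $0$ belongs to $D$ and column $0$ to $Y$. A \emph{cell} is a position $(j,k)$, the \emph{corner} is $(0,0)$, and a \emph{pair} is a cell in $[p_z]\times[p_w]$. Coordinate vectors are $e_0,e_1,\dots$. For matrices, $\ip{\omega}{\Gamma}=\sum_{j,k}\omega_{jk}\Gamma_{jk}$, $\|\omega\|$ is the Frobenius norm, and $\|\omega\|_\Sigma^2=\vect(\omega)\T\Sigma\vect(\omega)$. The entries of $\Gamma$ in a set $G$ of cells form the vector $\Gamma_G$. The manifold of $(p_z+1)\times(p_w+1)$ matrices of rank $q$ is $\mathcal M_q$.

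\section{Invalid Proxies and Invalid Pairs}

We suppress the intercept and measured covariates, which can be added to every regression. Let $U\in\R^q$, with $1\le q\le\min(p_z,p_w)$, and consider the structural model
\begin{equation}\label{eq:model}
\begin{aligned}
\E(Y\mid D,\mathbf Z,U)&=\beta D+\textstyle\sum_j\alpha_jZ_j+\eta_0\T U,\\
\E(W_k\mid D,\mathbf Z,U)&=\xi_kD+\textstyle\sum_j\Lambda_{jk}Z_j+\eta_k\T U,\qquad k\in[p_w].
\end{aligned}
\end{equation}
The causal effect is $\beta$. No model is imposed on $(D,\mathbf Z,U)$, and the errors of the equations may be dependent. Put $Q=\E(\mathbf M\mathbf M\T)$. Let $\Delta=Q^{-1}\E(\mathbf MU\T)$ have rows $\delta_j\T$, and let $H$ have rows $\eta_k\T$. We call $(\Delta,H)$ the \emph{loadings}. The regression matrix $\Gamma=Q^{-1}\E(\mathbf M\mathbf V\T)$ satisfies
\begin{equation}\label{eq:SL}
\Gamma=S+L,\qquad S=\begin{pmatrix}\beta&\xi\T\\ \alpha&\Lambda\end{pmatrix},\qquad L=\Delta H\T .
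\end{equation}
Every nonzero entry of $S$ outside the corner is a violated exclusion restriction. The analyst specifies nonnegative integer bounds $(s_z,s_w,t)$.

\vspace{2mm}\noindent
{\bf Definition 1:} A set of cells is \emph{$(s_z,s_w,t)$-covered} if it lies in the union of the rows indexed by some $A\subseteq[p_z]$, the columns indexed by some $B\subseteq[p_w]$, and a set $T$ of pairs, where $|A|\le s_z$, $|B|\le s_w$ and $|T|\le t$. A matrix is \emph{admissible} if its nonzero cells other than the corner are $(s_z,s_w,t)$-covered.

\vspace{2mm}\noindent
We assume throughout that $S$ is admissible, with unknown sets $A,B,T$. The \emph{clean pairs} form the set $\mathcal C=\{([p_z]\setminus A)\times([p_w]\setminus B)\}\setminus T$. Our positive results use \eqref{eq:model} only through \eqref{eq:SL}. Thus an OCP with $k\in B$ need not follow \eqref{eq:model} at all: choose any $\eta_k$ and define column $k$ of $S$ by subtraction. The setting of RST is contained in the case
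\begin{equation}\label{eq:rst}
q=1,\qquad t=0,\qquad s_z=\lceil p_z/2\rceil-1,\qquad s_w=\lceil p_w/2\rceil-1 .
\end{equation}

We use two regularity assumptions.
\begin{enumerate}
\item[1.] $\mathbf M$ and $\mathbf V$ have finite fourth moments, and $Q$ is nonsingular.
\item[2.] $\Sigma=\operatorname{Var}[\vect\{Q^{-1}\mathbf M(\mathbf V-\Gamma\T\mathbf M)\T\}]$ is positive definite.
\end{enumerate}
The least squares estimator then satisfies $\sqrt n(\widehat\Gamma-\Gamma)\to_d\Xi$, where $\vect(\Xi)\sim N(0,\Sigma)$, and the usual sandwich estimator $\widehat\Sigma$ is consistent.

\subsection{The Oracle Variance}

Call a matrix $\omega$ \emph{balanced} at $(\Delta,H)$ if $\Delta\T\omega=0$ and $\omega H=0$. Equivalently, $\omega$ is orthogonal to the range of the derivative of $(\Delta,H)\mapsto\Delta H\T$. Such matrices are called stresses in rigidity theory. Define
\[
\mathcal W_{or}=\{\omega\text{ balanced at }(\Delta,H):\ \omega_{00}=1,\ \omega_{jk}S_{jk}=0\text{ for all }(j,k)\ne(0,0)\}.
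\]
Each $\omega\in\mathcal W_{or}$ satisfies $\ip\omega\Gamma=\beta$. Conversely, consider an oracle who knows $q$ and the positions of the violations. Suppose that it applies to $\widehat\Gamma$ a differentiable function that returns $\beta$ at all nearby parameter values of its model. Differentiating this identity shows that the gradient lies in $\mathcal W_{or}$. The asymptotic variance of any such oracle estimator is therefore at least
\[
\sigma^2_{or}=\min_{\omega\in\mathcal W_{or}}\|\omega\|^2_\Sigma .
\]

\subsection{Identifiability: the Product Rule}

We seek conditions that guarantee the following two properties.
\begin{enumerate}
\item[(I)] If $\Gamma=\widetilde S+\widetilde L$ with $\widetilde S$ admissible and $\rank\widetilde L\le q$, then $\widetilde S_{00}=\beta$.
\item[(O)] The set $\mathcal W_{or}$ is nonempty.
\end{enumerate}
Property (I) is identification, with no regularity required of the competing explanation. Property (O) says that the oracle variance is finite. The loadings are \emph{generic} if their entries are algebraically independent over $\mathbb Q$. This excludes only a Lebesgue null set. Put
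\[
a=p_z-2s_z-q+1,\qquad b=p_w-2s_w-q+1,\qquad
d=a_+b_+-\mathbf 1\{q\ge2,\ a\ge2,\ b\ge2\}.
\]

\begin{Theorem}\label{thm:id}
\begin{enumerate}
\item[(i)] Suppose that $2t<d$. If the loadings are generic, then (I) and (O) hold for every admissible $S$. When $q=1$, genericity may be replaced by the relevance condition $\delta_j\eta_k\ne0$ for all $(j,k)\in\mathcal C$.
\item[(ii)] Suppose that $2t\ge d$, and let $\mathcal N\subset\mathcal M_q$ be any null set. For almost every $L\in\mathcal M_q$ there are $\widetilde L\in\mathcal M_q\setminus\mathcal N$ and admissible $S,\widetilde S$ with $S+L=\widetilde S+\widetilde L$ and $S_{00}\ne\widetilde S_{00}$. The two decompositions arise from Gaussian models \eqref{eq:model} with the same observed distribution.
\end{enumerate}
\end{Theorem}

We call $2t<d$ the \emph{product rule}. Part (i) allows the violations to be chosen adversarially, with knowledge of the loadings. Part (ii) shows that beyond the threshold, discarding a null set of confounding matrices cannot restore identification. The dimension need not be known: if two models satisfy (i) and share $\Gamma$, then (I) for the larger dimension shows that they share $\beta$.

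If $\epsilon_z,\epsilon_w<1/2$ and $\epsilon$ denote the permitted fractions of invalid TCPs, OCPs and pairs, and $q$ is small relative to $p_z$ and $p_w$, the rule reads, to first order,
\begin{equation}\label{eq:frac}
2\epsilon<(1-2\epsilon_z)(1-2\epsilon_w).
\end{equation}

\begin{itemize}
\item[]{\bf Example 1.} Take $q=1$, $p_z=p_w=10$ and $s_z=s_w=3$, the dimensions of a simulation in RST. Then $d=16$, so seven pairs may be linked in addition. Let three TCPs affect $Y$, let $D$ affect three OCPs, and link the other seven TCPs one-to-one with the other seven OCPs. Every proxy now violates an exclusion restriction, yet $\beta$ is identified.

\item[]{\bf Example 2.} Take $q=2$, $p_z=p_w=10$ and $s_z=s_w=2$. Then $ab=25$ and $d=24$. Eleven linked pairs can be tolerated and twelve cannot. Table \ref{tab:t} lists further values.
\end{itemize}

\begin{table}[H]
\centering
\begin{tabular}{|c|ccccc|}\hline
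&$s=0$&$s=1$&$s=2$&$s=3$&$s=4$\\ \hline
$q=1$&49&31&17&7&1\\
$q=2$&39&23&11&3&0\\
$q=3$&31&17&7&1&--\\
$q=4$&23&11&3&0&--\\ \hline
\end{tabular}
\caption{The largest tolerable $t$ for $p_z=p_w=10$ and $s_z=s_w=s$. A dash means that identification fails even at $t=0$.}
\label{tab:t}
\end{table}

\subsection{Identifiability under a Rank Condition}

The loadings are in \emph{general position} if any $q$ of $\delta_1,\dots,\delta_{p_z}$ are linearly independent, and so are any $q$ of $\eta_1,\dots,\eta_{p_w}$. This is the analogue of the relevance condition of \citet{liang}. Let $z(m,m';q)$ be the largest size of a subset of an $m\times m'$ grid that contains no block $I\times J$ with $|I|=|J|=q$.

\begin{Theorem}\label{thm:gp}
\begin{enumerate}
\item[(i)] Let $m=p_z-2s_z\ge q$ and $m'=p_w-2s_w\ge q$. If the loadings are in general position and $2t<mm'-z(m,m';q)$, then (I) and (O) hold for every admissible $S$.
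\item[(ii)] Let $p_z=p_w=p$, $s_z=s_w=0$ and $t\ge 2p^2\log^2(32qp)/q$. There are two Gaussian models \eqref{eq:model}, each with admissible $S$ and loadings in general position, that have the same observed distribution and different causal effects.
\end{enumerate}
\end{Theorem}

For $t=0$, part (i) gives the exact threshold $a,b\ge1$. In general, the theorem of \citet{kst} gives
\[
\frac{z(m,m';q)}{mm'}\le\Big(\frac{q-1}{m}\Big)^{1/q}+\frac{q-1}{m'} .
\]
For $p_z=p_w=p\to\infty$ and $q=o(\log p)$, general position therefore suffices for \eqref{eq:frac}. If instead $\log^2p\ll q\ll p$, almost all loadings tolerate links in nearly half of the pairs, while some loadings in general position fail at a vanishing fraction. We do not treat the worst case between these two ranges.

\section{Estimation and Inference}

\subsection{A Scalar Confounder}

Let $q=1$. Following \eqref{eq:intro}, each pair gives an estimate and its gradient with respect to $\widehat\Gamma$:
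\[
\widehat\beta_{jk}=\widehat\Gamma_{00}-\frac{\widehat\Gamma_{0k}\widehat\Gamma_{j0}}{\widehat\Gamma_{jk}},\qquad
\widehat\omega^{jk}=\Big(e_0-\frac{\widehat\Gamma_{0k}}{\widehat\Gamma_{jk}}e_j\Big)\Big(e_0-\frac{\widehat\Gamma_{j0}}{\widehat\Gamma_{jk}}e_k\Big)\T .
\]
Here and below, an undefined estimate is set to zero. Clean pairs may be a minority (42 of 100 in Example 1), so an ordinary median is not enough.

For a set $G$ of pairs with $g_j$ elements in row $j$, let $\cost(G)$ be the sum of the $p_z-s_z$ smallest of the numbers $(g_j-s_w)_+$, $j\in[p_z]$. For an array $x=(x_{jk})$ indexed by pairs, let $\med(x)$ be the smallest entry $v$ of $x$ such that
\[
\cost\{(j,k):x_{jk}>v\}\le t .
\]
In the case \eqref{eq:rst} this is a median of medians, as in \citet{siegel} and \citet{liang}. The graded scoring of rows is in the spirit of the decoding method of \citet{forney}.

\begin{lemma}\label{lem:med}
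If $q=1$ and $2t<d$, then $\mathcal C$ is nonempty and every array $x$ satisfies
\[
\min_{(j,k)\in\mathcal C}x_{jk}\le\med(x)\le\max_{(j,k)\in\mathcal C}x_{jk}.
\]
\end{lemma}

Thus the error of $\widehat\beta_{med}=\med\{(\widehat\beta_{jk})\}$ is at most that of the worst clean pair, however small or large the violations are. Likewise, if intervals $[l_{jk},u_{jk}]$ cover $\beta$ simultaneously over the clean pairs, then $[\med(l),\med(u)]$ covers $\beta$. To obtain a normal limit, we pool the pairs that agree with $\widehat\beta_{med}$.

\begin{table}[H]
\centering
\begin{tabular}{|p{0.93\textwidth}|}\hline
{\bf Step 1.} Compute $\widehat\Gamma$, $\widehat\Sigma$, all $\widehat\beta_{jk}$ and $\widehat\omega^{jk}$, and $\widehat\beta_{med}$.\\[2mm]
{\bf Step 2.} Let $\widehat G=\{(j,k):|\widehat\Gamma_{jk}|\ge n^{-1/4},\ |\widehat\beta_{jk}-\widehat\beta_{med}|\le n^{-1/4}\}$.\\[2mm]
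{\bf Step 3.} Among real weights $w$ on $\widehat G$ with sum one, let $\widehat w$ minimize $\|\sum w_{jk}\widehat\omega^{jk}\|^2_{\widehat\Sigma}+n^{-1/4}\|w\|^2$.\\[2mm]
{\bf Step 4.} Report $\widehat\beta_{pool}=\sum\widehat w_{jk}\widehat\beta_{jk}$ and $\widehat\sigma_{pool}=\|\sum\widehat w_{jk}\widehat\omega^{jk}\|_{\widehat\Sigma}$.\\[1mm] \hline
\end{tabular}
\caption{Estimation with a scalar confounder. Only sorting and linear algebra are needed.}
\end{table}

When $\Gamma_{jk}\ne0$, let $\beta_{jk}$ and $\omega^{jk}$ be the population versions of $\widehat\beta_{jk}$ and $\widehat\omega^{jk}$. Let $G_0$ be the set of pairs with $\Gamma_{jk}\ne0$ and $\beta_{jk}=\beta$, and let $\mathcal A$ be the affine hull of $\{\omega^{jk}:(j,k)\in G_0\}$.

\begin{Theorem}\label{thm:scalar}
Let $q=1$ and $2t<d$. Suppose that Assumptions 1 and 2 hold and that $\delta_j\eta_k\ne0$ for all clean pairs. Then $\mathcal C\subseteq G_0$,
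\[
\sqrt n(\widehat\beta_{pool}-\beta)\to_dN(0,\sigma^2_{pool}),\qquad \sigma^2_{pool}=\min_{\omega\in\mathcal A}\|\omega\|_\Sigma^2>0,
\]
and $\widehat\sigma_{pool}\to_p\sigma_{pool}$.
\end{Theorem}

We now compare this limit with that of RST. In their setting \eqref{eq:rst} holds, $A=\{j:\alpha_j\ne0\}$, and all of $\delta_0,\dots,\delta_{p_z}$ are nonzero. Each valid OCP has $\eta_k\neq0$ and a zero column in $S$. For such an OCP, their adaptive estimator is asymptotically equivalent to oracle P2SLS, which regresses $Y$ on $D$, $\mathbf Z_A$ and the fitted value of $W_k$ given $\mathbf M$. Let $(\zeta_k)$ be the joint Gaussian limit of the scaled errors of these oracle estimators. The limit $\zeta_{RST}$ in their Theorem 4 is an order statistic of $(\zeta_k)$, or the average of two adjacent ones.

\begin{Corollary}\label{cor:dom}
In this setting, under Assumptions 1 and 2, $\zeta_{RST}=\zeta+R$, where $\zeta\sim N(0,\sigma^2_{pool})$ and $R$ is independent of $\zeta$. Consequently
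\[
\E\zeta^2\le\E\zeta_{RST}^2\qquad\text{and}\qquad P(|\zeta|>x)\le P(|\zeta_{RST}|>x)\quad\text{for all }x>0 .
\]
The inequalities are strict if $\eta_0\ne0$ and at least three OCPs are valid.
\end{Corollary}

\subsection{A Confounder of Unknown Dimension}

The usual route to an oracle property is consistent selection of the valid restrictions \citep{andrews,wind}. That route is closed here, because the product rule identifies $\beta$ without identifying $S$. For instance, the $t$ links may fill a whole row. Several patterns of violations can then fit exactly, possibly at singular parameter values. We therefore select a weight matrix directly, and show that every candidate weight matrix has negligible bias.

Call $\Omega$ a \emph{pattern} if it is obtained from the set of all cells by removing the corner and an $(s_z,s_w,t)$-covered set.

\begin{table}[H]
\centering
\begin{tabular}{|p{0.93\textwidth}|}\hline
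{\bf Step 1.} Compute least squares and sandwich estimates $\check\Gamma,\check\Sigma$ from the first $\lfloor n/\log n\rfloor$ observations. Compute $\widehat\Gamma$ from the others.\\[2mm]
{\bf Step 2.} For $1\le r\le\min(p_z,p_w)$, let $\mathcal F_r$ consist of all $(\Omega,\Delta',H',\omega)$ such that $\Omega$ is a pattern, $\Delta'$ and $H'$ have $r$ columns, $\omega$ is balanced at $(\Delta',H')$ and supported in $\Omega\cup\{(0,0)\}$, and
\[
\omega_{00}=1,\qquad\|(\Delta',H',\omega)\|\le\log n,\qquad \|(\check\Gamma-\Delta'{H'}\T)_\Omega\|\le n^{-1/2}\log n .
\]
{\bf Step 3.} Let $\widehat q$ be the least $r$ with $\mathcal F_r\ne\emptyset$. Let $\widehat\omega$ minimize $\|\omega\|_{\check\Sigma}$ over the compact set $\mathcal F_{\widehat q}$, breaking ties lexicographically.\\[2mm]
{\bf Step 4.} Report $\widehat\beta=\ip{\widehat\omega}{\widehat\Gamma}$ and $\widehat\sigma=\|\widehat\omega\|_{\check\Sigma}$.\\[1mm] \hline
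\end{tabular}
\caption{Estimation when the dimension of the confounder is unknown.}
\label{tab:alg}
\end{table}

\begin{Theorem}\label{thm:oracle}
Suppose that Assumptions 1 and 2 hold, together with (I) and (O). In particular, the conditions of Theorem \ref{thm:id}(i) or of Theorem \ref{thm:gp}(i) suffice for the last two. Then $P(\widehat q=q)\to1$, and there is a constant $\sigma_*$ with $0<\sigma_*\le\sigma_{or}$ such that
\[
\sqrt n(\widehat\beta-\beta)\to_dN(0,\sigma_*^2),\qquad\widehat\sigma\to_p\sigma_* .
\]
\end{Theorem}

Wald intervals with standard error $\widehat\sigma/\sqrt n$ therefore have asymptotically exact coverage, and no subsampling is needed. The theorem assumes only that the effect is identified and that the oracle variance is finite. It thus also applies to those distributions beyond the product rule at which these two properties hold.

\section{Conclusion}

Counting invalid pairs separately from invalid proxies replaces the two majority rules by a single product rule. The rule is exact in model \eqref{eq:model}, covers a confounder of unknown dimension, and requires no valid proxy. Wherever it holds, the oracle variance can be attained for almost all loadings.

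\vspace{2mm}\noindent
Three limitations remain. First, the normal limits are pointwise in the distribution, as is the limit of RST. They need not be accurate for violations of order $n^{-1/2}$ \citep[see][]{guo}, although for $q=1$ the interval following Lemma \ref{lem:med} remains valid. Second, the algorithm in Table \ref{tab:alg} searches over patterns and solves nonconvex programs, and we do not claim polynomial running time for it. Third, necessity of the product rule refers to model \eqref{eq:model}. Further assumptions, such as independent errors, may identify the effect beyond the threshold.

\appendix
\section{Proofs}

Write $\theta=(\Delta,H)$. For a set $G$ of cells, let $F_G(\theta)=(\Delta H\T)_G$, with Jacobian $\mathrm DF_G(\theta)$. The matrices supported in $G$ and balanced at $\theta$ form the left kernel of $\mathrm DF_G(\theta)$. The minors of this Jacobian are polynomials in $\theta$ with integer coefficients, so its rank is maximal at every generic $\theta$.

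\subsection{Proof of Theorem \ref{thm:id}(i)}

The following lemma is the argument of \citet{connelly} in matrix form; see also \citet{kiraly}. We include its proof.

\begin{lemma}\label{lem:stress}
Let $\theta$ be generic, and let $\widetilde\theta$ be any loadings with $q$ columns such that $F_G(\widetilde\theta)=F_G(\theta)$. Every matrix supported in $G$ and balanced at $\theta$ is balanced at $\widetilde\theta$.
\end{lemma}

\noindent\emph{Proof.} Let $\rho=\rank\mathrm DF_G(\theta)$. By the Jacobian criterion, the coordinate polynomials of $F_G$ have transcendence degree $\rho$ over $\mathbb Q$. Let $G_1\subseteq G$ index a transcendence basis. For each $c\in G\setminus G_1$, choose a nonzero rational polynomial $P_c$ in the variables indexed by $G_1\cup\{c\}$, with $P_c\circ F_G\equiv0$ and of least degree in variable $c$. This degree is positive. By minimality, $(\partial_cP_c)\circ F_G$ is a nonzero polynomial, so it does not vanish at $\theta$. The $|G|-\rho$ gradients $\nabla P_c(F_G(\theta))$ are therefore linearly independent. By the chain rule they lie in the left kernels of both $\mathrm DF_G(\theta)$ and $\mathrm DF_G(\widetilde\theta)$. By dimension they span the first of these kernels. \eop

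\vspace{2mm}\noindent
\emph{Property (I).} Let $S+L=\widetilde S+\widetilde L$, where $\rank\widetilde L\le q$ and $\widetilde S$ is admissible with sets $\widetilde A,\widetilde B,\widetilde T$. Put $E=L-\widetilde L=\widetilde S-S$. We must show that $E_{00}=0$. Since $d>0$, we have $a,b\ge1$. Choose
\[
R_z\subseteq[p_z]\setminus(A\cup\widetilde A),\quad|R_z|=a+q-1,\qquad
R_w\subseteq[p_w]\setminus(B\cup\widetilde B),\quad|R_w|=b+q-1 .
\]
Then $E$ vanishes on
\[
G=\{(\{0\}\cup R_z)\times(\{0\}\cup R_w)\}\setminus(\{(0,0)\}\cup T\cup\widetilde T).
\]
This set contains $\{0\}\times R_w$ and $R_z\times\{0\}$.

\vspace{2mm}\noindent
\emph{Case 1: $2t<ab-1$.} The map $F_G$ involves at most $q(a+q)+q(b+q)$ variables. Its derivative vanishes in the $q^2$ independent directions $(\Delta X,-HX\T)$, $X\in\R^{q\times q}$, restricted to these variables. Hence
\[
\rank\mathrm DF_G(\theta)\le(a+q)(b+q)-ab<(a+q)(b+q)-1-2t\le|G| .
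\]
So there is a nonzero balanced matrix $\omega$ supported in $G$.

We claim that $\omega$ can be chosen with a nonzero entry in row $0$ or column $0$. Suppose that its support $G'$ lies in $R_z\times R_w$, and take $c=(j,k)\in G'$. A balanced matrix supported in $G'$ and nonzero at $c$ exists exactly when $\mathrm DF_{G'}$ and $\mathrm DF_{G'\setminus\{c\}}$ have equal rank. This holds at $\theta$, and hence at every generic point. In particular, it holds at the point obtained from $\theta$ by exchanging $\delta_0$ and $\delta_j$. Take such a matrix at that point and exchange its rows $0$ and $j$. The result is balanced at $\theta$, supported in $G$, and nonzero at $(0,k)$. This proves the claim.

Write $\widetilde L=\widetilde\Delta\widetilde H\T$ with $q$ columns. By Lemma \ref{lem:stress}, $\omega$ is also balanced at $(\widetilde\Delta,\widetilde H)$. Thus $E\T\omega=0$ and $\omega E\T=0$. Since $E$ vanishes on $R_z\times\{0\}$ and $\{0\}\times R_w$, for all $j,k$ we obtain
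\[
0=(E\T\omega)_{0k}=E_{00}\,\omega_{0k},\qquad 0=(\omega E\T)_{j0}=\omega_{j0}\,E_{00}.
\]
The claim now gives $E_{00}=0$.

\vspace{2mm}\noindent
\emph{Case 2: $q=1$ or $\min(a,b)=1$.} Together with Case 1, this exhausts the condition $2t<d$. Here $2t<ab$, and $R_z\times R_w$ contains a $q\times q$ block $I\times J$ disjoint from $T\cup\widetilde T$. Indeed, if $q=1$ then $R_z\times R_w$ has $ab$ cells. If $a=1$, it has $q$ rows, and $T\cup\widetilde T$ meets at most $b-1$ of its $b+q-1$ columns. The case $b=1$ is symmetric.

The submatrix $L_{IJ}$ is invertible, by genericity or, for $q=1$, by relevance. The matrices $L$ and $\widetilde L$ have rank at most $q$, and they agree on $(\{0\}\cup I)\times(\{0\}\cup J)$ outside the corner. Therefore
\begin{equation}\label{eq:block}
\widetilde L_{00}=L_{0J}L_{IJ}^{-1}L_{I0}=L_{00}.
\end{equation}

\noindent
\emph{Property (O).} Let $\theta$ be generic, and let $\Omega$ be the set of cells other than the corner at which $S$ vanishes. If $F_\Omega(\widetilde\theta)=F_\Omega(\theta)$, then $\Gamma-\widetilde\Delta\widetilde H\T$ is admissible. By (I), the function $\ell(\widetilde\theta)=\widetilde\delta_0\T\widetilde\eta_0$ is constant on this fiber. The rank of $\mathrm DF_\Omega$ is maximal at $\theta$, hence locally constant. So near $\theta$ the fiber is a manifold with tangent space $\ker\mathrm DF_\Omega(\theta)$. It follows that $\nabla\ell(\theta)+\mathrm DF_\Omega(\theta)\T w=0$ for some $w$. The matrix with corner $1$, entries $w$ on $\Omega$ and zeros elsewhere lies in $\mathcal W_{or}$.

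For $q=1$ under relevance, we use a more general observation. Let $I\times J\subseteq\mathcal C$ be a $q\times q$ block with $L_{IJ}$ invertible. Write $\delta_0=\sum_{j\in I}u_j\delta_j$ and $\eta_0=\sum_{k\in J}v_k\eta_k$. Then
\begin{equation}\label{eq:weight}
\Big(e_0-\sum_{j\in I}u_je_j\Big)\Big(e_0-\sum_{k\in J}v_ke_k\Big)\T\in\mathcal W_{or}.
\end{equation}
For $q=1$, any clean pair is such a block. \eop

\subsection{Proof of Theorem \ref{thm:id}(ii)}

\begin{lemma}\label{lem:split}
Let $L=\Delta H\T$ and $\widetilde L=\widetilde\Delta\widetilde H\T$ differ at the corner. Suppose that the other cells at which they differ are $(2s_z,2s_w,2t)$-covered. Then there are admissible $S,\widetilde S$ with $S+L=\widetilde S+\widetilde L$ and $S_{00}\ne\widetilde S_{00}$. The two decompositions arise from Gaussian models \eqref{eq:model} with the same observed distribution.
\end{lemma}

\noindent\emph{Proof.} Divide the covering rows, columns and pairs into two groups, each within the bounds $(s_z,s_w,t)$. Assign each nonzero entry of $L-\widetilde L$ outside the corner to one group that covers it, and assign the corner to either. This writes $L-\widetilde L=\widetilde S-S$ with $S,\widetilde S$ admissible.

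Take $\tau$ larger than all eigenvalues of $HH\T$ and $\widetilde H\widetilde H\T$. Let $\mathbf M\sim N(0,I)$, $\nu\sim N(0,I_q)$ and $\varepsilon\sim N(0,\tau I-HH\T)$ be independent. Set $U=\Delta\T\mathbf M+\nu$ and $\mathbf V=S\T\mathbf M+HU+\varepsilon$. Then \eqref{eq:model} holds with the given loadings, and $\mathbf V\mid\mathbf M\sim N((S+L)\T\mathbf M,\tau I)$. The same construction with tildes gives the same observed law. \eop

\vspace{2mm}
It suffices to construct a smooth involution $L\mapsto\widetilde L$ of an open subset of full measure in $\mathcal M_q$ that changes the corner, and otherwise changes only a $(2s_z,2s_w,d)$-covered set. Such a map preserves null sets, so $\widetilde L\notin\mathcal N$ for almost every $L$. Lemma \ref{lem:split} then applies because $d\le2t$.

Fix an $i\times i$ block of pairs, with $i<q$. After reordering rows and columns, almost every $L\in\mathcal M_q$ has a unique representation
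\[
L=\begin{pmatrix}N+X_1P^{-1}X_2&X_1\\X_2&P\end{pmatrix},\qquad\rank N=q-i,
\]
where $P$ is the chosen block and is invertible. For $i=0$ this means $L=N$. We keep $P,X_1,X_2$ fixed and change only $N$, so that $L$ and $N$ change in the same cells. The corner belongs to $N$. Number the rows and columns of $N$ as $0,1,2,\dots$.

\vspace{2mm}\noindent
\emph{Case 1: $d=a_+b_+$.} Take $i=q-1$. Almost every $N$ of rank one has nonzero coordinates $(c,u,v)$ defined by
\[
N_{00}=1/c,\qquad N_{j0}=u_j,\qquad N_{0k}=v_k,\qquad N_{jk}=c\,u_jv_k\quad(j,k\ge1).
\]
Replace $c$ by $-c$. This changes the corner and a block of $(p_z-q+1)\times(p_w-q+1)$ pairs. After removing up to $2s_z$ rows and $2s_w$ columns of the block, $a_+b_+$ pairs remain.

\vspace{2mm}\noindent
\emph{Case 2: $q,a,b\ge2$, so that $d=ab-1$.} Take $i=q-2$. The pairs of $N$ form an $(a+1+2s_z)\times(b+1+2s_w)$ block. Taking the Schur complement of the corner shows that almost every $N$ of rank two has unique nonzero coordinates $(c,u,v,x,y)$, with $x_1=1$, such that
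\[
N_{00}=1/c,\qquad N_{j0}=u_j,\qquad N_{0k}=v_k,\qquad N_{jk}=u_jv_k(c+x_jy_k)\quad(j,k\ge1).
\]
Consider the following pairs of $N$:
\[
G=\{(1,k):k\ge1,\ k\ne3\}\cup\{(j,1):j\ge3\}\cup\{(2,2),(2,3),(3,3)\}.
\]
As a bipartite graph on the rows and columns with positive index, $G$ is connected and has exactly one cycle, of length six. The products $x_jy_k$ on alternate edges of the cycle are
\[
f=(x_1y_1,x_2y_2,x_3y_3),\qquad g=(x_1y_2,x_2y_3,x_3y_1).
\]
Since $f_1f_2f_3=g_1g_2g_3$, there are polynomials $\kappa_1,\kappa_2$ in $(x,y)$ with
\begin{equation}\label{eq:hex}
\prod_{l=1}^3(f_l+h)-\prod_{l=1}^3(g_l+h)=h(\kappa_2+\kappa_1h)\qquad\text{for all }h.
\end{equation}
At $(x_1,x_2,x_3)=(1,2,3)$ and $(y_1,y_2,y_3)=(1,3,4)$ we have $f=(1,6,12)$, $g=(3,8,3)$, $\kappa_1=5$ and $\kappa_2=33$. Thus $h=-\kappa_2/\kappa_1$ is a nonzero rational function. The functions $c-h$ and $x_jy_k+h$ are also not identically zero: extend this point by integers, and note that $h=-33/5$. Restrict to the open set of full measure on which $\kappa_1$, $\kappa_2$, $c-h$ and all $x_jy_k+h$ with $(j,k)\in G$ are nonzero.

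The equations
\[
\widetilde x_1=1,\qquad \widetilde x_j\widetilde y_k=x_jy_k+h\quad\text{for }(j,k)\in G
\]
have a unique solution, which is rational in $(x,y)$ and has nonzero entries. To see this, solve them along a spanning tree of $G$. The remaining equation holds because \eqref{eq:hex} vanishes. Put $\widetilde c=c-h$ and keep $u,v$ fixed.

At the new point, the polynomial \eqref{eq:hex} in a variable $h'$ equals $\kappa_1h'(h+h')$, whose nonzero root is $-h$. So the new point lies in the same open set, and repeating the construction returns the original point. We have obtained a smooth involution.

It changes $N_{00}$, fixes the rest of row $0$ and column $0$, and fixes $N_G$. Remove the last $2s_z$ rows and $2s_w$ columns of $N$. Of the remaining $(a+1)(b+1)$ pairs, $a+b+2$ lie in $G$. At most $ab-1$ of them change, as required. \eop

\subsection{Proof of Theorem \ref{thm:gp}}

(i) Given a competing decomposition, choose $R_z,R_w$ as in the proof of Theorem \ref{thm:id}(i). They have sizes $m,m'$. At least $mm'-2t>z(m,m';q)$ cells of $R_z\times R_w$ lie outside $T\cup\widetilde T$, so these cells contain a $q\times q$ block $I\times J$. General position makes $L_{IJ}$ invertible, and \eqref{eq:block} gives (I). Taking the competitor to be the true decomposition yields a clean block, and \eqref{eq:weight} gives (O).

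\vspace{2mm}\noindent
(ii) We use inner products of sparse vectors, a familiar source of sparse low-rank matrices \citep[see][]{lovett}. Put $\pi=\min\{1,\log(32qp)/q\}$. Choose the supports of two $p\times(2q-1)$ matrices $X_1,X_2$ by including each position independently with probability $\pi$.

Suppose that some $i\le q$ rows of $X_1$ have their supports within $i-1$ columns. These rows then vanish on at least $q$ other columns. If $\pi=1$ this cannot happen. Otherwise it has probability at most
\[
\sum_{i\ge1}p^i(2q)^ie^{-\pi qi}=\sum_{i\ge1}16^{-i}=\frac1{15}.
\]
The same holds for $X_2$. By Markov's inequality, with probability at least $1/2$ there are at most $4q\pi^2p^2\le2t$ pairs $(j,k)$ for which row $j$ of $X_1$ and row $k$ of $X_2$ have intersecting supports. Since $2/15+1/2<1$, we can fix supports for which all three favorable events occur.

Fill the supports with algebraically independent numbers. By Hall's marriage theorem, any $q$ rows of either matrix can be matched to distinct columns within their supports. They therefore have a nonzero $q\times q$ minor and are linearly independent. Moreover, $X_1X_2\T$ has at most $2t$ nonzero entries.

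For an invertible $2q\times2q$ matrix $P$, define blocks of $q$ columns by
\[
(\Delta,\ \widetilde\Delta)=\operatorname{diag}(1,X_1)P,\qquad(H,\ -\widetilde H)=\operatorname{diag}(1,X_2)(P^{-1})\T .
\]
Each minor required for general position is a nonzero rational function of $P$, because the corresponding $q$ rows of $X_1$ or $X_2$ are independent. Choose $P$ at which none vanishes. Then $\Delta H\T-\widetilde\Delta\widetilde H\T=\operatorname{diag}(1,X_1X_2\T)$, and Lemma \ref{lem:split} applies. \eop

\subsection{Proof of Lemma \ref{lem:med}}

Complements are taken within the set of pairs. The function $\cost$ is nondecreasing under inclusion. In each row outside $A$, the set $\mathcal C^c$ has at most $s_w$ elements besides those of $T$. Hence $\cost(\mathcal C^c)\le t$.

The rows counted in $\cost(\mathcal C)$ and those counted in $\cost(\mathcal C^c)$ have at least $p_z-2s_z$ members in common. A common row with $g$ clean pairs contributes $(g-s_w)_++(p_w-g-s_w)_+\ge p_w-2s_w$ to the sum of the two costs. This sum is therefore at least $d>2t$. So $\cost(\mathcal C)>t$, and in particular $\mathcal C\ne\emptyset$.

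For $v=\max_{\mathcal C}x_{jk}$, the set $\{x_{jk}>v\}$ lies in $\mathcal C^c$ and has cost at most $t$. For $v<\min_{\mathcal C}x_{jk}$, it contains $\mathcal C$ and has cost greater than $t$. Both bounds follow. \eop

\subsection{Proof of Theorem \ref{thm:scalar}}

A clean pair has $\Gamma_{jk}=\delta_j\eta_k\ne0$, $\Gamma_{j0}=\delta_j\eta_0$ and $\Gamma_{0k}=\delta_0\eta_k$. Thus $\mathcal C\subseteq G_0$. For every pair with $\Gamma_{jk}\ne0$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\widehat\beta_{jk}-\beta_{jk}=\ip{\omega^{jk}}{\widehat\Gamma-\Gamma}+O_p(n^{-1}),\qquad\widehat\omega^{jk}-\omega^{jk}=O_p(n^{-1/2}).
\end{equation}
By Lemma \ref{lem:med}, $\widehat\beta_{med}-\beta=O_p(n^{-1/2})$. Pairs with $\Gamma_{jk}=0$ have $\widehat\Gamma_{jk}=O_p(n^{-1/2})$. Hence $P(\widehat G=G_0)\to1$, and we work on this event.

Let $\omega_*$ minimize $\|\omega\|_\Sigma$ over $\mathcal A$. Its corner is $1$, so $\sigma_{pool}>0$. By orthogonal projection,
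\begin{equation}\label{eq:pyth}
\vect(\omega-\omega_*)\T\Sigma\vect(\omega_*)=0,\qquad\|\omega\|_\Sigma^2=\sigma_{pool}^2+\|\omega-\omega_*\|_\Sigma^2\qquad(\omega\in\mathcal A).
\end{equation}
Put $\omega_n=\sum\widehat w_{jk}\omega^{jk}\in\mathcal A$ and $\widehat\omega_n=\sum\widehat w_{jk}\widehat\omega^{jk}$. Comparing $\widehat w$ with fixed weights that represent $\omega_*$ gives
\[
\|\widehat\omega_n\|^2_{\widehat\Sigma}+n^{-1/4}\|\widehat w\|^2\le\sigma^2_{pool}+o_p(1).
\]
Thus $\widehat w=O_p(n^{1/8})$ and, by Assumption 2, $\widehat\omega_n=O_p(1)$. By \eqref{eq:taylor}, $\widehat\omega_n-\omega_n=o_p(1)$. It follows that $\|\omega_n\|_\Sigma^2\le\sigma_{pool}^2+o_p(1)$, and \eqref{eq:pyth} yields $\omega_n\to_p\omega_*$. This proves consistency of $\widehat\sigma_{pool}$. Finally, \eqref{eq:taylor} gives
\[
\sqrt n(\widehat\beta_{pool}-\beta)=\ip{\omega_n}{\sqrt n(\widehat\Gamma-\Gamma)}+O_p(n^{-3/8})\to_d\ip{\omega_*}{\Xi},
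\]
which has the stated law. \eop

\subsection{Proof of Corollary \ref{cor:dom}}

Fix a valid OCP $k$ and put $\gamma_k=\eta_0/\eta_k$. Let $\widehat X$ have columns $e_0$, $(e_j)_{j\in A}$ and $\widehat\Gamma e_k$, and let $\widehat Q$ be the sample version of $Q$. The oracle P2SLS estimator is $\widehat u\T\widehat\Gamma e_0$, where $\widehat u\T$ is the first row of $(\widehat X\T\widehat Q\widehat X)^{-1}\widehat X\T\widehat Q$. By construction, $\widehat u_0=1$, $\widehat u_j=0$ for $j\in A$, and $\widehat u\T\widehat\Gamma e_k=0$. Since $\Gamma(e_0-\gamma_ke_k)=Se_0$, the estimation error is
\[
\widehat u\T(\widehat\Gamma-\Gamma)(e_0-\gamma_ke_k).
\]
The limit of $\widehat X$ has full column rank. So $\widehat u\to_pu$, where $u_0=1$, $u_A=0$ and $\sum_{j\ge0}u_j\delta_j=0$. Hence, jointly over valid $k$, $\zeta_k=\ip{\omega^k}{\Xi}$ with
\[
\omega^k=u(e_0-\gamma_ke_k)\T=\sum_{j\in[p_z]\setminus A}\Big(-\frac{u_j\delta_j}{\delta_0}\Big)\omega^{jk}.
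\]
The coefficients sum to one, so $\omega^k\in\mathcal A$.

Let $\zeta=\ip{\omega_*}{\Xi}$ and $R_k=\zeta_k-\zeta$. By \eqref{eq:pyth} and joint normality, $(R_k)$ is independent of $\zeta$. Order statistics commute with a common shift. Thus $\zeta_{RST}=\zeta+R$, where $R$ is the corresponding order statistic, or average, of $(R_k)$. We have $\E\zeta_{RST}^2=\E\zeta^2+\E R^2$, and $P(|\zeta+r|>x)$ is uniquely minimized at $r=0$. Both inequalities follow, and they are strict unless $R=0$ almost surely.

Let $\eta_0\ne0$. Among the matrices $\omega^l$, only $\omega^k$ is nonzero at $(0,k)$. They are therefore linearly independent, and $(\zeta_k)$ is a nondegenerate Gaussian vector. Every ordering of $(R_k)$ then has positive probability. A centered Gaussian variable that vanishes with positive probability vanishes almost surely. Hence $R=0$ would force either $R_k=0$ for all $k$, or $R_k+R_l=0$ for all $k\ne l$. With at least three valid OCPs, both give $\zeta_k=\zeta$ for all $k$, contradicting nondegeneracy. \eop

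\subsection{Proof of Theorem \ref{thm:oracle}}

We use two classical facts. The first is the gradient inequality of \citet{loj}: near any point $x_0$, a real analytic function $\Phi$ satisfies $|\Phi(x)-\Phi(x_0)|\le C\|\nabla\Phi(x)\|^{1+c}$ for some $C,c>0$. The second is that a real semialgebraic function on a half-line is eventually bounded by a power of its argument \citep[Proposition 2.6.1]{bcr}.

\begin{lemma}\label{lem:loj}
Let $\Phi$ be a real polynomial that equals $\beta$ on its critical set $\mathcal Z=\{\nabla\Phi=0\}$. There is an integer $N$ such that, for all large $K$, the conditions $\|x\|\le K$ and $\|\nabla\Phi(x)\|\le K^{-N}$ imply
\begin{equation}\label{eq:loj}
\operatorname{dist}(x,\mathcal Z)\le1/K\qquad\text{and}\qquad|\Phi(x)-\beta|\le\|\nabla\Phi(x)\|/K .
\end{equation}
If $\mathcal Z$ is empty, this means that no $x$ satisfies the two conditions.
\end{lemma}

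\noindent\emph{Proof.} Fix $K\ge1$. By the gradient inequality and continuity of $\nabla\Phi$, each point of $\mathcal Z$ has an open neighborhood on which \eqref{eq:loj} holds. The part of the ball $\|x\|\le K$ outside these neighborhoods is compact, and $\|\nabla\Phi\|$ is bounded away from zero on it. So there is $\epsilon\in(0,1]$ such that $\|x\|\le K$ and $\|\nabla\Phi(x)\|\le\epsilon$ imply \eqref{eq:loj}. Let $\epsilon(K)$ be the supremum of such $\epsilon$. This function is positive, and it is semialgebraic by the Tarski--Seidenberg theorem. Applying the growth bound to $1/\epsilon(K)$ gives $K^{-N}<\epsilon(K)$ for some $N$ and all large $K$. \eop

\vspace{2mm}\noindent
\emph{Step 1: exact fits are critical points.} Fix a pattern $\Omega$ and $r\le q$. Let $\Delta',H'$ have $r$ columns, and let $\omega$ have corner $1$ and support in $\Omega\cup\{(0,0)\}$. In the variables $x=(\Delta',H',\omega_\Omega)$, define
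\[
\Phi_{\Omega,r}(x)=\ip{\omega}{\Gamma-\Delta'{H'}\T}.
\]
Its gradient has components $-\omega H'$, $-\omega\T\Delta'$ and $(\Gamma-\Delta'{H'}\T)_\Omega$. At a critical point, $S'=\Gamma-\Delta'{H'}\T$ vanishes on $\Omega$ and is thus admissible. By (I), $\Phi_{\Omega,r}(x)=S'_{00}=\beta$. So Lemma \ref{lem:loj} applies to each of these finitely many polynomials.

There is no critical point when $r<q$. Otherwise, moving $e_0e_0\T$ from $S'$ to $\Delta'{H'}\T$ would give an admissible decomposition of rank at most $q$ with corner $\beta-1$, contrary to (I).

Let $\mathcal W_*$ be the set of matrices $\omega$ that occur in critical points with $r=q$, over all patterns. The true loadings and the true pattern show that $\mathcal W_{or}\subseteq\mathcal W_*$. Put $\sigma_*=\inf_{\mathcal W_*}\|\omega\|_\Sigma$. By (O), $\sigma_*\le\sigma_{or}<\infty$. Since $\omega_{00}=1$, Assumption 2 gives $\sigma_*>0$.

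\vspace{2mm}\noindent
\emph{Step 2: every feasible weight has negligible bias.} We have $\check\Gamma-\Gamma=O_p(\sqrt{\log n/n})$. So $\|\check\Gamma-\Gamma\|\le n^{-1/2}\log n$ with probability tending to one, and we work on this event. Each fixed critical point with $r=q$ then belongs to $\mathcal F_q$ for all large $n$.

Conversely, take any element of $\mathcal F_r$ with $r\le q$. Because $\omega$ is balanced at $(\Delta',H')$,
\[
\Phi_{\Omega,r}(x)=\ip\omega\Gamma,\qquad\|\nabla\Phi_{\Omega,r}(x)\|\le2n^{-1/2}\log n .
\]
Apply Lemma \ref{lem:loj} with $K=\log^2n$. Its conditions hold for all large $n$. It shows that $\mathcal F_r$ is empty for $r<q$, so that $\widehat q=q$. It also shows that every $\omega$ occurring in $\mathcal F_q$ satisfies
\begin{equation}\label{eq:bias}
\operatorname{dist}(\omega,\mathcal W_*)\le\frac1{\log^2n},\qquad|\ip\omega\Gamma-\beta|\le\frac{2}{\sqrt n\,\log n}.
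\end{equation}

\noindent
\emph{Step 3: the limit law.} For each fixed $\omega\in\mathcal W_*$, minimality gives $\|\widehat\omega\|_{\check\Sigma}\le\|\omega\|_{\check\Sigma}$ with probability tending to one. Since $\check\Sigma\to_p\Sigma$, it follows that $\widehat\sigma\le\sigma_*+o_p(1)$ and $\widehat\omega=O_p(1)$. Hence $\widehat\sigma-\|\widehat\omega\|_\Sigma=o_p(1)$. The first bound in \eqref{eq:bias} gives $\|\widehat\omega\|_\Sigma\ge\sigma_*-o_p(1)$. Thus $\widehat\sigma$ and $\|\widehat\omega\|_\Sigma$ both converge in probability to $\sigma_*$.

The second bound in \eqref{eq:bias} gives
\[
\sqrt n(\widehat\beta-\beta)=\ip{\widehat\omega}{\sqrt n(\widehat\Gamma-\Gamma)}+o_p(1).
\]
The two arguments of the inner product are independent. The first is tight. The second converges in law to $\Xi$, because it uses $n-o(n)$ observations. Every subsequence therefore has a further subsequence along which the pair converges to $(\omega_\infty,\Xi)$, with $\omega_\infty$ independent of $\Xi$ and $\|\omega_\infty\|_\Sigma=\sigma_*$ almost surely. Given $\omega_\infty$, the variable $\ip{\omega_\infty}{\Xi}$ is $N(0,\sigma_*^2)$. All subsequential limits thus have this law, which proves the theorem. \eop

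\begin{thebibliography}{99}\small
\bibitem[Andrews(1999)]{andrews} Andrews, D. W. K. (1999). Consistent moment selection procedures for generalized method of moments estimation. \emph{Econometrica} 67, 543--564.
\bibitem[Bochnak et al.(1998)]{bcr} Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.
\bibitem[Chandrasekaran et al.(2011)]{chandra} Chandrasekaran, V., Sanghavi, S., Parrilo, P. A. and Willsky, A. S. (2011). Rank-sparsity incoherence for matrix decomposition. \emph{SIAM J. Optim.} 21, 572--596.
\bibitem[Connelly(2005)]{connelly} Connelly, R. (2005). Generic global rigidity. \emph{Discrete Comput. Geom.} 33, 549--563.
\bibitem[Deaner(2021)]{deaner} Deaner, B. (2021). Many proxy controls. Preprint.
\bibitem[Forney(1966)]{forney} Forney, G. D. (1966). Generalized minimum distance decoding. \emph{IEEE Trans. Inform. Theory} 12, 125--131.
\bibitem[Garamv\"olgyi(2023)]{garam} Garamv\"olgyi, D. (2023). Stress-linked pairs of vertices and the generic stress matroid. arXiv:2308.16851.
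\bibitem[Guo(2023)]{guo} Guo, Z. (2023). Causal inference with invalid instruments: post-selection problems and a solution using searching and sampling. \emph{J. R. Stat. Soc. B} 85, 959--985.
\bibitem[Jung(2026)]{jung} Jung, Y. (2026). Proximal balancing for causal effect estimation under unmeasured confounding. arXiv:2609.40051.
\bibitem[Kang et al.(2016)]{kang} Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. \emph{J. Amer. Statist. Assoc.} 111, 132--144.
\bibitem[Kir\'aly et al.(2015)]{kiraly} Kir\'aly, F. J., Theran, L. and Tomioka, R. (2015). The algebraic combinatorial approach for low-rank matrix completion. \emph{J. Mach. Learn. Res.} 16, 1391--1436.
\bibitem[K\H{o}v\'ari et al.(1954)]{kst} K\H{o}v\'ari, T., S\'os, V. T. and Tur\'an, P. (1954). On a problem of K. Zarankiewicz. \emph{Colloq. Math.} 3, 50--57.
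\bibitem[Kummerfeld et al.(2024)]{dance} Kummerfeld, E., Lim, J. and Shi, X. (2024). Data-driven automated negative control estimation (DANCE): search for, validation of, and causal inference with negative controls. \emph{J. Mach. Learn. Res.} 25, 1--35.
\bibitem[Liang et al.(2022)]{liang} Liang, X., Sanderson, E. and Windmeijer, F. (2022). Selecting valid instrumental variables in linear models with multiple exposure variables: adaptive Lasso and the median-of-medians estimator. Preprint.
\bibitem[{\L}ojasiewicz(1965)]{loj} {\L}ojasiewicz, S. (1965). \emph{Ensembles semi-analytiques}. IH\'ES.
\bibitem[Lovett(2016)]{lovett} Lovett, S. (2016). Communication is bounded by root of rank. \emph{J. ACM} 63, article 1.
\bibitem[Mei et al.(2026)]{mei} Mei, Z., Fan, Q. and Guo, Z. (2026). Identification and robust inference for multiple treatments with possibly invalid instruments. arXiv:2607.21481.
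\bibitem[Miao et al.(2018)]{miao} Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.
\bibitem[Rakshit et al.(2025)]{rst} Rakshit, P., Shi, X. and Tchetgen Tchetgen, E. (2025). Adaptive proximal causal inference with some invalid proxies. arXiv:2507.19623.
\bibitem[Siegel(1982)]{siegel} Siegel, A. F. (1982). Robust regression using repeated medians. \emph{Biometrika} 69, 242--244.
\bibitem[Singer and Cucuringu(2010)]{singer} Singer, A. and Cucuringu, M. (2010). Uniqueness of low-rank matrix completion by rigidity theory. \emph{SIAM J. Matrix Anal. Appl.} 31, 1621--1641.
\bibitem[Tchetgen Tchetgen et al.(2024)]{tt} Tchetgen Tchetgen, E. J., Ying, A., Cui, Y., Shi, X. and Miao, W. (2024). An introduction to proximal causal inference. \emph{Statist. Sci.} 39, 375--390.
\bibitem[Windmeijer et al.(2019)]{wind} Windmeijer, F., Farbmacher, H., Davies, N. and Davey Smith, G. (2019). On the use of the Lasso for instrumental variables estimation with some invalid instruments. \emph{J. Amer. Statist. Assoc.} 114, 1339--1350.
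\bibitem[Xie et al.(2024)]{xie} Xie, F., Chen, Z., Luo, S., Miao, W., Cai, R. and Geng, Z. (2024). Automating the selection of proxy variables of unmeasured confounders. \emph{ICML}. arXiv:2405.16130.
\bibitem[Yu et al.(2025)]{yu} Yu, M., Shi, X. and Tchetgen Tchetgen, E. J. (2025). Fortified proximal causal inference with many invalid proxies. arXiv:2506.13152.
\end{thebibliography}

\end{document}
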